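\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\prog}[1]{\texttt{#1}}
\newcommand{\eps}{\varepsilon}

\title{What Repetition Says About the Convergence of a Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptation-based programming in Haskell provides a bandit based on the UCB
algorithm, and a monitor that declares convergence once the last $k$ choices
agree. We determine what this monitor certifies about this bandit.

The answer rests on a sharp law for the runs of UCB. In $T$ rounds, the longest
run on a sufficiently noisy suboptimal arm is asymptotic to an explicit
multiple of $\log\log T$. On a noisy arm that is tied for best it has order
$T\log\log T/\log T$, again with explicit constants.

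For two arms, $k$ equal choices certify an accuracy of
$(1+o(1))\sqrt{2\log\log k/k}$ and no better. For three arms the monitor can be
wrong with probability one. With exploration bonus $\sqrt{c\log t/n}$, a window
that grows like $\kappa\,t\log\log t/\log t$ is sound if $\kappa>2/c$ and
unsound if $\kappa<2/c$. Every sound monitor of this kind needs exponential
time on some instances.
\end{abstract}

\section{Introduction}

A program that learns must at some point decide that it has learned enough.
Consider a library that tries out several sorting routines and wants to switch
off its timers once it has found the fastest. Or consider a game player that is
trained against a fixed opponent and then shipped with its favorite move. In
both cases there is a tempting test that needs no knowledge of the learning
algorithm: wait until the program has made the same choice many times in a row.

The language for \emph{adaptation-based programming} (ABP) of Bauer, Erwig,
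Fern and Pinto \cite{ABP} offers this test as the monitor
\prog{ensureLast k allEq}. Its built-in convergence criterion is the case
$k=3$. The language also offers a multi-armed bandit that follows the upper
confidence bound (UCB) rule \cite{Auer}. The two can be combined in one line,
but the convergence theorem of \cite{ABP} concerns a different adaptive and
involves no monitor.

In this paper we ask what a programmer may conclude when the monitor stops the
bandit. To answer, we must know how long UCB can repeat an arm that it has
\emph{not} settled on. As discussed in Section~\ref{sec:related}, the number of
pulls of each arm is well understood, but much less is known about their order.
Boone \cite{Boone} showed that, with two Bernoulli arms, suboptimal runs of
every fixed length recur forever. To our knowledge, neither the growth rate of
the runs nor the stopping rule has been determined before. Our contributions
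are the following.

\begin{enumerate}[(1)]
\item The asymptotic length of the longest run of UCB, with exact constants,
for suboptimal arms and for arms that are tied for best
(Theorem~\ref{thm:runs}).
\item The exact worst-case accuracy certified by a long window of fixed length
(Theorem~\ref{thm:fixed}).
\item A sharp threshold for the rate at which the window must grow in order to
certify optimality (Theorem~\ref{thm:grow}).
\item An exponential lower bound on the running time of every sound monitor
that is based on repetition (Theorem~\ref{thm:slow}).
\end{enumerate}

Section~\ref{sec:model} defines the bandit and the monitors.
Section~\ref{sec:climbs} relates runs of an arm to stretches of unusually high
rewards. We use this relation to find the longest run in
Section~\ref{sec:longest} and to analyze monitors in Section~\ref{sec:sound}.
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:concl}
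concludes.

\section{Bandits and Monitors}
\label{sec:model}

An \emph{adaptive} is an object that produces a value and changes in response
to feedback. A \emph{monitor} inspects the list of states that an adaptive has
gone through. We describe the adaptive first and the monitors second.

\subsection{The Bandit Adaptive}

Fix the number of arms $K\ge2$ and an exploration constant $c>0$. An
\emph{instance} gives each arm $a$ a reward distribution on $[0,1]$, with mean
$\mu_a$ and variance $\sigma_a^2$. We write $*$ for any arm of largest mean and
call $\Delta_a=\mu_*-\mu_a$ the \emph{gap} of $a$. The $n$th pull of $a$ pays
$X_{a,n}$, and all these variables are independent. We call them the
\emph{table} and put
\[
Z_a(n)=\sum_{i=1}^n (X_{a,i}-\mu_a).
\]

Let $A_t$ be the arm pulled in round $t$, and let $N_a(t)$ be the number of
pulls of $a$ in the first $t$ rounds. The bandit begins with the arms
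$1,\dots,K$. After that, $A_{t+1}$ maximizes the \emph{index}, which is the
average reward plus a bonus:
\[
U_a(t)=\mu_a+\frac{Z_a(N_a(t))}{N_a(t)}+b_a(t),\qquad
b_a(t)=\sqrt{\frac{\beta_t}{N_a(t)}},\qquad \beta_t=c\log t .
\]
Ties are broken by any fixed order. The type \prog{Bandit} of \cite{ABP} has
$c=1$, and UCB1 \cite{Auer} has $c=2$.

Unusually high rewards are measured by the Cram\'er rate function
\[
I_a(x)=\sup_{\lambda\ge0}\bigl(\lambda x-\psi_a(\lambda)\bigr),\qquad
\psi_a(\lambda)=\log \mathbb{E}\,e^{\lambda(X_{a,1}-\mu_a)} .
\]
We use four standard facts, for $x>0$. Hoeffding's lemma gives
$I_a(x)\ge2x^2$. The function $I_a$ is finite and continuous at $x$ if
$\Pr(X_{a,1}-\mu_a>x)>0$. If $\sigma_a>0$, then $I_a(x)\sim x^2/(2\sigma_a^2)$
as $x\to0$. If the arm is constant, then $I_a(x)=\infty$.

\subsection{Run Monitors}

A \emph{run} is a sequence of consecutive rounds in which the same arm is
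pulled. We write $R_a(T)$ for the length of the longest run of $a$ within the
rounds $t\le T$. With the combinators of \cite{ABP}, a monitor that waits for a
long run is defined as follows.

\begin{verbatim}
  runMonitor :: (Adaptive a,Eq (Value a)) => (Int -> Int) -> Monitor a Bool
  runMonitor w xs = ensureLast (w (length xs)) allEq xs
\end{verbatim}

The \emph{window} $w$ is a nondecreasing function with positive integer values.
The \emph{run monitor} stops at the first $t\ge w(t)$ for which
$A_{t-w(t)+1}=\dots=A_t$, and it returns $A_t$. A constant window gives the
original monitor. The \emph{worst-case error} of a monitor is the supremum,
over all instances, of the probability that it stops and returns a suboptimal
arm.

\section{Runs and Climbs}
\label{sec:climbs}

While one arm is being pulled, the indices of the others hardly move. A run
therefore lasts roughly as long as the arm can keep its own index from falling.
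Each pull shrinks the bonus $b$, and to make up for this the new rewards must
exceed the mean by $b/2$ on average. In this section we prove both directions
of this statement. The main difficulty is that the bounds must hold uniformly
in the gaps, including gaps equal to zero.

\subsection{Regular Tables}

Call a table \emph{$M$-regular} if $|Z_a(n)|\le M\sqrt n\,(\log 2n)^{1/4}$ for
all $a$ and $n$. Hoeffding's maximal inequality \cite{Hoeffding} states that
$\Pr(\max_{n\le m}|Z_a(n)|\ge z)\le2e^{-2z^2/m}$. Applying it to each range
$2^i\le n<2^{i+1}$ shows that the table fails to be $M$-regular with
probability at most
\[
2K\sum_{i\ge0}\exp\bigl(-M^2\sqrt{(i+1)\log2}\bigr).
\]
This tends to $0$ as $M\to\infty$ and does not depend on the instance. To prove
that an event is null, or that its probability tends to $0$, it thus suffices
to do so for its intersection with $M$-regularity, for each fixed $M$. We fix
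$M$ from now on and say \emph{regular}.

In Lemmas~\ref{lem:balance}--\ref{lem:lower}, all asymptotic notation refers to
$t\to\infty$ and is uniform over instances and regular tables. On a regular
table,
\begin{equation}\label{eq:reg}
\frac{|Z_a(n)|}{n}=o(1)\sqrt{\frac{\beta_t}{n}}\quad\text{for all }n\le t,
\qquad\text{so}\qquad U_a(t)=\mu_a+(1+o(1))\,b_a(t).
\end{equation}

The first lemma says that UCB keeps the indices level. Statements of this kind
are known \cite{KZ,HKZ}. We include a proof of the uniform version that we
need.

\begin{lemma}\label{lem:balance}
On a regular table, $b_a(t)=(1+o(1))(\Delta_a+b_*(t))$ for every arm $a$.
Moreover, $N_*(t)\ge(1-o(1))\,t/K$, and $N_a(t)\le(1+o(1))\,t/2$ for $a\ne*$.
\end{lemma}

\begin{proof}
Let $j$ be a most pulled arm after $t$ rounds, and let $s+1\le t$ be the round
of its last pull. Since $s\ge t/K-1$, we have $\beta_s\sim\beta_t$. Hence
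$b_j(s)\sim b_j(t)$ and $b_a(t)\le(1+o(1))b_a(s)$. From $U_a(s)\le U_j(s)$ and
\eqref{eq:reg} we obtain
\[
b_a(t)\le(1+o(1))(\Delta_a+b_j(t)).
\]
As $b_j(t)\le b_*(t)$, this is the required upper bound. For $a=*$ it gives
$N_*(t)\sim N_j(t)$, which implies both claims about the counts. It also gives
$b_a(t)\le1+o(1)$, so $N_a(t)\to\infty$ uniformly.

Now let $s+1\le t$ be the round of the last pull of $a$. Then $s\to\infty$, and
$U_a(s)\ge U_*(s)$ gives $b_a(s)\ge(1-o(1))(\Delta_a+b_*(s))$. Multiply by
$\sqrt{\beta_t/\beta_s}\ge1$. The left side becomes
$\sqrt{\beta_t/(N_a(t)-1)}\sim b_a(t)$, and the right side is at least
$(1-o(1))(\Delta_a+b_*(t))$.
\end{proof}

To follow an index along a run, we freeze the clock. For given $t$ and $a$, put
$u(n)=\mu_a+Z_a(n)/n+\sqrt{\beta_t/n}$. If $m=n+i$ and $b=\sqrt{\beta_t/n}$,
direct calculation gives
\begin{equation}\label{eq:id}
m\bigl(u(m)-u(n)\bigr)=Z_a(m)-Z_a(n)-i\Bigl(\theta b+\frac{Z_a(n)}n\Bigr),
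\qquad \theta=\frac{\sqrt m}{\sqrt m+\sqrt n},
\end{equation}
where $\frac12\le\theta\le\frac12+\frac{i}{8n}$.

\subsection{From Runs to Rewards}

An arm that receives almost all pulls can have long runs without any luck. The
next lemma shows that every other arm needs luck. Its union bound costs only a
factor $\beta_T$, although there are $T$ rounds. This is where the iterated
logarithms in our results come from.

\begin{lemma}\label{lem:upper}
For $\eps,\gamma\in(0,\frac12)$ there are $t_0$ and $D$ such that the following
holds for every instance, arm $a$, integer $k$, and reals $T\ge t_0$ and $B>0$
with $kB^2\ge D$. The probability that the table is regular and some
$t\in[t_0,T]$ satisfies
\[
A_{t-k+1}=\dots=A_t=a,\qquad N_a(t)\le(1-\gamma)t,\qquad b_a(t)\ge B
\]
is at most $\beta_T\exp\bigl(-(1-\eps)\,k\,I_a((1-\eps)B/2)\bigr)$.
\end{lemma}

\begin{proof}
Suppose that the table is regular and $t$ is such a round. Implied constants
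depend only on $K$, $c$ and $\gamma$. Lemma~\ref{lem:balance} gives $B\le2$, so
$k\ge D/4$. For large $D$, the integer $h=\lfloor\eps k\rfloor$ is therefore at
least $\eps k/2$.

Some arm $j\ne a$ has $N_j(t)\ge\gamma t/K$. Let $s+1\le t-k$ be the round of
its last pull. Put $n=N_a(s)\le N_a(t)-k$ and $b=\sqrt{\beta_t/n}\ge B$. Let
$m$ be the multiple of $h$ with $N_a(t)-h\le m<N_a(t)$, and put
$i=m-n\ge(1-\eps)k$. Pull number $m+1$ of arm $a$ belongs to the run. Call its
round $v+1$.

In rounds $s+1,\dots,v$ arm $j$ is pulled exactly once, so its index falls by
at most $O(1/t)$. Also $\beta_t-\beta_s=O(1)$, because $s\ge\gamma t/K-1$.
Hence
\[
u(m)\ge U_a(v)\ge U_j(v)\ge U_j(s)-O(1/t)\ge U_a(s)-O(1/t)
\ge u(n)-O\bigl(1/\sqrt{n\beta_t}\bigr).
\]
We have $m/\sqrt{n\beta_t}=1/b+ib/\beta_t$. So \eqref{eq:id} and
\eqref{eq:reg} give
\[
Z_a(m)-Z_a(n)\ge ib\Bigl(\frac12-o(1)-O\Bigl(\frac1{ib^2}\Bigr)\Bigr).
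\]
Since $ib^2\ge D/2$, the right side is at least $ix$, with $x=(1-\eps)B/2$,
once $t_0$ and $D$ are large.

We have found a positive multiple $m$ of $h$, with $m\le\beta_T/B^2$, such that
\begin{equation}\label{eq:back}
Z_a(m)-Z_a(m-i)\ge ix\qquad\text{for some }i\in[(1-\eps)k,\,m].
\end{equation}
There are at most $2\beta_T/(\eps D)\le\beta_T$ candidates for $m$. For fixed
$m$ and $\lambda\ge0$, the sequence
$\exp\bigl(\lambda(Z_a(m)-Z_a(m-i))-i\psi_a(\lambda)\bigr)$ is a martingale in
$i$ with mean one. If $\lambda x\ge\psi_a(\lambda)$, Doob's maximal inequality
bounds the probability of \eqref{eq:back} by
$\exp(-(1-\eps)k(\lambda x-\psi_a(\lambda)))$. It remains to optimize over
$\lambda$ and sum over $m$.
\end{proof}

A run of length $k$ cannot end before round $k$, so the restriction $t\ge t_0$
is harmless when $k$ is large. By Lemma~\ref{lem:balance}, the condition on
$N_a(t)$ then holds with $\gamma=1/3$ unless $a$ is the only optimal arm. We
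use both remarks without further comment.

\subsection{From Rewards to Runs}

We say that the rewards $X_{a,n+1},\dots,X_{a,n+k}$ form a
\emph{$(k,x)$-climb} if
\[
Z_a(n+i)-Z_a(n)\ge ix\qquad\text{for all }1\le i\le k .
\]
A sufficiently steep climb produces a run. The only possible obstacle is an arm
with a much larger bonus, whose index grows faster as the clock advances.

\begin{lemma}\label{lem:lower}
Fix $\eps\in(0,1)$ and $\Lambda\ge1$. Let the table be regular and $t$
sufficiently large. Suppose that $A_{t+1}=a$, and put $n=N_a(t)$ and
$b=b_a(t)$. Suppose that $k\le\eps n$ and that $X_{a,n+1},\dots,X_{a,n+k}$ form
a $(k,x)$-climb with $x\ge(1+\eps)b/2$. Then either
$A_{t+1}=\dots=A_{t+k}=a$, or the first other arm $j$ pulled in these rounds
has $b_j(t)>\Lambda b$.
\end{lemma}

\begin{proof}
Suppose that $A_{t+1}=\dots=A_{t+i}=a$, where $1\le i<k$. By \eqref{eq:id} and
\eqref{eq:reg},
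\[
U_a(t+i)-U_a(t)\ge u(n+i)-u(n)
\ge\frac{ib}{n+i}\Bigl(\frac\eps2-\frac\eps8-o(1)\Bigr)\ge\frac{\eps ib}{8t}.
\]
For an arm $j\ne a$ with $b_j(t)\le\Lambda b$,
\[
U_j(t+i)-U_j(t)=b_j(t)\Bigl(\sqrt{\beta_{t+i}/\beta_t}-1\Bigr)
\le\frac{\Lambda ib}{2t\log t},
\]
which is strictly smaller for large $t$. Since $U_j(t)\le U_a(t)$, arm $j$ is
not pulled in round $t+i+1$.
\end{proof}

Finally we show, by exponential tilting, that climbs are frequent enough to
match Lemma~\ref{lem:upper}. A \emph{block} is a sequence of $2k$ consecutive
rewards of one arm.

\begin{lemma}\label{lem:climb}
Fix the distribution of arm $a$, with $\sigma_a>0$, and let $k\to\infty$.
Suppose that either $x>0$ is constant and $\Pr(X_{a,1}-\mu_a>x)>0$, or
$x\to0^+$ and $kx^2\to\infty$. Then a given block contains a $(k,x)$-climb with
probability at least $\exp(-(1+o(1))\,kI_a(x))$.
\end{lemma}

\begin{proof}
We drop the subscript $a$ and consider the first block. Fix a small $\eta>0$
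and put $L=\lceil k/(1-\eta)\rceil\le2k$ and $y=x/(1-\eta)$. Let $E$ be the
event that $|Z(i)-iy|<\eta^2Ly$ for all $i\le L$. On $E$ we have
$Z(i)-ix>\eta y(i-\eta L)\ge0$ for $i\ge\eta L$. The minimum of $Z(i)-ix$ over
$0\le i\le L$ is therefore attained at some $n<\eta L$. Since $L-n\ge k$, the
$k$ rewards after position $n$ form a climb.

Choose $\lambda>0$ with $\psi'(\lambda)=y$, and give each reward the density
$e^{\lambda(X-\mu)-\psi(\lambda)}$ with respect to its original law. The
increments of $Z$ then have mean $y$ and variance at most $1/4$. By
Kolmogorov's inequality, $E$ has probability at least
$1-1/(4\eta^4Ly^2)=1-o(1)$ under the new law. Changing back gives
\[
\Pr(E)\ge(1-o(1))\exp\bigl(-L(I(y)+\eta^2\lambda y)\bigr).
\]
The ratio of $L(I(y)+\eta^2\lambda y)$ to $kI(x)$ tends to $1$ when first
$k\to\infty$ and then $\eta\to0$. For constant $x$ this follows from
continuity. For $x\to0$ it follows from $I(y)\sim y^2/(2\sigma^2)$ and
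$\lambda\sim y/\sigma^2$.
\end{proof}

\section{The Longest Run}
\label{sec:longest}

The lemmas suggest that an arm with bonus $b$ has a longest run of about
$\log\log T/I_a(b/2)$. The bonus of a suboptimal arm tends to its gap, so its
runs are very short. The bonus of an optimal arm has order $\sqrt{\log T/T}$.
When several arms are optimal, the natural scale of their runs is therefore
\[
\varphi(T)=\frac{T\log\log T}{\log T}.
\]
This function is increasing for $T\ge3$, and we set it to $0$ for $T<3$.

\begin{theorem}\label{thm:runs}
Fix an instance and an arm $a$.
\begin{enumerate}[(a)]
\item If $\Delta_a>0$ and $\Pr\bigl(X_{a,1}>(\mu_a+\mu_*)/2\bigr)>0$, then
almost surely
\[
\lim_{T\to\infty}\frac{R_a(T)}{\log\log T}=\frac1{I_a(\Delta_a/2)} .
\]
\item If $a$ is one of exactly $J\ge2$ optimal arms and $\sigma_a>0$, then
almost surely
\[
\liminf_{T\to\infty}\frac{R_a(T)}{\varphi(T)}=\frac{8\sigma_a^2}{cJ}
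\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac{R_a(T)}{\varphi(T)}=\frac{16\sigma_a^2}{cJ}.
\]
The ratio converges in probability to the smaller of these constants.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Lemma~\ref{lem:balance} gives $b_a(t)\to\Delta_a$. Define $T_m$ by
$\beta_{T_m}=2^m$, so that $\log\log T_m\sim m\log2$. For $\alpha>0$ put
$k_m=\lceil\alpha m\log2/I_a(\Delta_a/2)\rceil$.

Let $\alpha>1$ and apply Lemma~\ref{lem:upper} with $B=(1-\eps)\Delta_a$. For
large $m$, the probability that the table is regular and $R_a(T_m)\ge k_m$ is
at most
\[
2^m\exp\bigl(-(1-\eps)k_mI_a((1-\eps)^2\Delta_a/2)\bigr).
\]
This is summable if $\eps$ is small. Hence almost surely $R_a(T_m)<k_m$ for all
large $m$.

Let $\alpha<1$ and put $x=(1+2\eps)\Delta_a/2$. The rewards of $a$ with numbers
in $(2^m,2^{m+1}]$ contain $2^{m-o(m)}$ disjoint blocks of length $2k_m$. For
small $\eps$, Lemma~\ref{lem:climb} shows that each contains a $(k_m,x)$-climb
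with probability at least $2^{-\alpha'm}$, for some $\alpha'<1$. The blocks are
independent, so almost surely one of them contains a climb for every large $m$.
These rewards have been used by round $T_{m+2}$, because
$N_a(t)\sim\beta_t/\Delta_a^2$. Lemma~\ref{lem:lower} with
$\Lambda=4/\Delta_a$ now gives $R_a(T_{m+2})\ge k_m$. As $R_a$ is
nondecreasing, the claim follows.
\end{proof}

\begin{proof}[Proof of (b)]
By Lemma~\ref{lem:balance}, each suboptimal arm has $O(\log t)$ pulls after $t$
rounds. Each optimal arm has $(1+o(1))t/J$ pulls and a bonus asymptotic to
$B(t)=\sqrt{J\beta_t/t}$, which is decreasing for $t\ge3$. For $\alpha>0$ put
\[
k=k(T)=\Bigl\lceil\alpha\,\frac{8\sigma_a^2}{cJ}\,\varphi(T)\Bigr\rceil,
\qquad\text{so that}\qquad kI_a(B(T)/2)\sim\alpha\log\log T .
\]

\emph{Upper bounds.} By Lemma~\ref{lem:upper} with $B=(1-\eps)B(T)$, the
probability that the table is regular and $R_a(T)\ge k$ is at most
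$(\log T)^{1-(1-\eps)^5\alpha+o(1)}$. For $\alpha>1$ and small $\eps$ this
tends to $0$. That proves the upper bound in probability and, along a
subsequence, the upper bound on the $\liminf$. For $\alpha>2$ the bound is
summable along $T=q^m$ for every $q>1$. Monotonicity of $R_a$ and $q\to1$ give
the upper bound on the $\limsup$.

\emph{Interruptions.} For the lower bounds we must control the suboptimal arms,
whose bonuses are large. Call round $t$ an \emph{interruption} if $A_t$ is
optimal and $j=A_{t+1}$ is not. For large $t$, \eqref{eq:reg} then gives
$U_j(t)\ge\mu_*$ and $U_j(t-1)\le\mu_*+2B(t)$. With $n=N_j(t)=N_j(t-1)$, which
has order $\log t$, these inequalities imply
\begin{equation}\label{eq:alarm}
\beta_t-o(1)\le z_j(n)\le\beta_t,\qquad\text{where}\quad
z_j(n)=n\Bigl(\Delta_j-\frac{Z_j(n)}n\Bigr)^2 .
\end{equation}
We call the numbers $z_j(n)$ \emph{alarms} and count them with multiplicity.
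They depend only on the rewards of the suboptimal arms, and different
interruptions have different pairs $(j,n)$.

Since $z_j(n)\sim n\Delta_j^2$, there are $(H+o(1))y$ alarms in $[0,y]$, where
$H=\sum_{j:\Delta_j>0}\Delta_j^{-2}$. We also need a local bound. Fix
$\delta>0$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost
surely $|Z_j(n+i)-Z_j(n)|\le i\Delta_j/4$ for all large $n$ and all
$i\ge n^\delta$. Expanding the square then gives
\[
z_j(n+i)-z_j(n)\ge i\Delta_j^2/2-Z_j(n)^2/n>1 .
\]
As $\delta$ is arbitrary, almost surely $[y-1,y]$ contains at most $y^{o(1)}$
alarms.

\emph{Climbs.} Let $W(T)$ consist of the rewards of $a$ with numbers between
$(1-2\eps)T/J$ and $(1-\eps)T/J$. For small $\eps$ and large $T$, these rewards
are used in rounds belonging to $[(1-3\eps)T,T]$, while the bonus of $a$ is at
most $(1+2\eps)B(T)$. Put $x=(1+2\eps)^2B(T)/2$ and
$\alpha'=(1+2\eps)^4\alpha$. There are $(\log T)^{1-o(1)}$ disjoint blocks in
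$W(T)$. By Lemma~\ref{lem:climb}, each contains a $(k,x)$-climb with
probability at least $(\log T)^{-\alpha'-o(1)}$, independently of the others.
By Lemma~\ref{lem:lower} with $\Lambda=2$, such a climb gives a run of length
$k$ unless an interruption occurs inside it.

\emph{The lower bound on the $\liminf$.} Let $\alpha<1$ and choose $\eps$ so
that $\alpha'<1$. The number of blocks with a climb is binomial, with mean at
least $2(\log T)^\delta$ for some $\delta>0$. By the Chernoff bound it is at
least $(\log T)^\delta$, except with probability $\exp(-(\log T)^\delta/4)$.
This is summable along $T=q^m$. For small $\eps$, \eqref{eq:alarm} places the
alarm of every interruption in $[(1-3\eps)T,T]$ in the interval
$[\beta_T-1,\beta_T]$. So there are at most $(\log T)^{o(1)}$ interruptions,
and each affects at most one block. Almost surely, therefore,
$R_a(q^m)\ge k(q^m)$ for all large $m$. Letting $q\to1$ and $\alpha\to1$ proves
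the bound, and with it the lower bound in probability.

\emph{The lower bound on the $\limsup$.} Let $\alpha<2$. Choose $h>0$ with
$hH<1/2$ and define $T_m$ by $\beta_{T_m}=mh$. The set $Q$ of those $m$ for
which $((m-1)h,mh]$ contains no alarm has lower density at least $1/2$, and it
is independent of the rewards of $a$. Choose $\eps$ so small that $\alpha'<2$
and $c\,|\log(1-3\eps)|<h/2$. Then the sets $W(T_m)$ are disjoint. By
\eqref{eq:alarm}, there is no interruption in $[(1-3\eps)T_m,T_m]$ for large
$m\in Q$. The probability that $W(T_m)$ contains a climb is at least
$\frac12\min\{1,m^{1-\alpha'-o(1)}\}$, which exceeds $1/m$ for large $m$. Since
$\sum_{m\in Q}1/m=\infty$, the second Borel--Cantelli lemma, applied
conditionally on $Q$, shows that $R_a(T_m)\ge k(T_m)$ infinitely often.
\end{proof}

For a suboptimal Bernoulli arm with $\mu_a>0$, the rate $I_a(\Delta_a/2)$ is
the binary relative entropy $\mathrm{kl}((\mu_a+\mu_*)/2,\mu_a)$.

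As an example of (b), let the Rock-Paper-Scissors bandit \prog{initStrat} of
\cite{ABP} face a uniformly random opponent. Rescaling the scores $-1,0,1$ to
$[0,1]$ gives $c=1/4$, $\sigma_a^2=1/6$ and $J=3$. Each move is played one
third of the time in the limit. Yet the longest run is asymptotic in
probability to $\frac{16}9T\log\log T/\log T$, whereas a player who moves at
random has a longest run of order $\log T$.

\section{Soundness of Monitors}
\label{sec:sound}

We now return to the programmer's question. Theorem~\ref{thm:runs} already shows
that a constant window can fail completely. Take two arms that always pay $1$
and a third that pays $1$ with probability $0.01$ and $0$ otherwise. Of two
equal constant arms, the one with fewer pulls has the larger index, so neither
is ever pulled three times in a row. The runs of the third arm are unbounded.
For every $k\ge3$, the monitor therefore returns the third arm with probability
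one.

\subsection{Fixed Windows}

This example needs three arms and a lot of time. With two arms, or with a
deadline, a constant window does certify something, and we can say exactly
what. The answer does not depend on $c$.

\begin{theorem}\label{thm:fixed}
Consider the run monitor with constant window $k$, and let $k\to\infty$.
\begin{enumerate}[(a)]
\item Let $K=2$ and $\rho=\sqrt{2\log\log k/k}$. The supremum, over all
instances, of the probability of returning an arm with gap at least
$\alpha\rho$ tends to $0$ if $\alpha>1$, and to $1$ if $0<\alpha<1$.
\item Let $K\ge3$, let $T=T(k)\ge k^3$ satisfy $\log\log T=o(k)$, and let
$\rho=\sqrt{2\log\log T/k}$. The same holds for the probability of returning
such an arm by round $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha>1$. In case (a), suppose that one arm has gap at least
$\alpha\rho$. On a regular table, Lemma~\ref{lem:balance} shows that this arm
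is pulled $O(k\log k)$ times in the first $k^3$ rounds. The other arm then has
a run of length $k$, so the monitor stops by round $T=k^3$. In both cases we
thus have a deadline $T$ with $k\rho^2/2\sim\log\log T$. Apply
Lemma~\ref{lem:upper} with $B=(1-\eps)\alpha\rho$ to each arm of gap at least
$\alpha\rho$, and use $I_a(x)\ge2x^2$. The probability that the table is
regular and such an arm is returned by round $T$ is at most
\[
K\beta_T\exp\bigl(-(1-\eps)^5\alpha^2k\rho^2/2\bigr),
\]
which tends to $0$ if $\eps$ is small.

Now let $0<\alpha<\alpha_1<\alpha_2<1$. Let arm $1$ be a fair coin with values
$0$ and $1$, and let every other arm pay the constant $1/2+\alpha\rho$. Put
$S=T$ in case (b). In case (a) put $S=\lceil C\rho^{-2}\log k\rceil$, for a
large constant $C$. In both cases $\log\beta_S\sim k\rho^2/2$. We have
$b_*(S)^2\le(K+o(1))\beta_S/S$, which is $o(\rho^2)$ in case (b) and
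$(2c/C+o(1))\rho^2$ in case (a). For large $C$, Lemma~\ref{lem:balance}
therefore gives $b_1(S)\le\alpha_1\rho$.

It follows that the rewards of the coin with numbers between
$\beta_S/(\alpha_2\rho)^2+1$ and $\beta_S/(\alpha_1\rho)^2$ are used by round
$S$, at times when its bonus is at most $\alpha_2\rho$. They contain
$\beta_S^{1-o(1)}$ disjoint blocks. Choose $\eps$ with $(1+\eps)\alpha_2<1$ and
put $x=(1+\eps)\alpha_2\rho/2$. Since $I_1(x)\sim2x^2$, Lemma~\ref{lem:climb}
shows that each block contains a $(k,x)$-climb with probability at least
$\beta_S^{-(1+\eps)^2\alpha_2^2-o(1)}$. With probability tending to one, some
block does. The coin has the largest gap, so no arm has more than twice its
bonus. Lemma~\ref{lem:lower} gives $R_1(S)\ge k$.

It remains to check that no constant arm stops the monitor first. In case (b)
there are at least two equal constant arms, so their runs have length at most
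$2$. In case (a), for $k\le t\le S$ and large $k$,
\[
b_*(t)^2\ge\beta_S/S\ge c\rho^2/(2C).
\]
Lemma~\ref{lem:balance} then gives $b_1(t)=O(b_*(t))$, so
$N_*(t)\le(1-\gamma)t$ for a constant $\gamma>0$. Apply Lemma~\ref{lem:upper}
to the constant arm with $B^2=c\rho^2/(2C)$. Its rate function is infinite, so
on regular tables it almost surely has no run of length $k$ by round $S$.
\end{proof}

In the lower bound, the monitor prefers the coin to a better arm because the
coin is noisier. Noise is what allows an arm to keep its index up through a
long run.

\subsection{Growing Windows}

To certify optimality for arbitrarily small gaps, the window has to grow. For
$\kappa>0$ consider
\[
w_k(t)=\max\{k,\lceil\kappa\varphi(t)\rceil\}.
\]
Here $k$ protects against bad luck at the start, and $\kappa$ sets the rate of
growth. A monitor is stopped by a single exceptional run, so the relevant
constant is the $\limsup$ in Theorem~\ref{thm:runs}(b).

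\begin{theorem}\label{thm:grow}
Let $K\ge2$. The run monitor with window $w_k$ stops almost surely on every
instance with a unique optimal arm. As $k\to\infty$, its worst-case error tends
to $0$ if $\kappa>2/c$, and to $1$ if $\kappa<2/c$.
\end{theorem}

\begin{proof}
If the optimal arm is unique, the other arms are pulled at most $C\log t$ times
in $t$ rounds, for some $C$ and all large $t$. Choose $q>1$ with $C\log q<1$.
Then infinitely many of the intervals $(q^{m-1},q^m]$ contain no such pull.
Since $w_k(t)=o(t)$, the monitor stops.

Let $\kappa>2/c$ and put $q=1+\eps$. Suppose that the table is regular and that
a suboptimal arm $a$ is returned in a round $t\in(T/q,T]$, where $T=q^m\ge k$.
Its run has length at least $\kappa\varphi(T/q)$. For large $k$,
Lemma~\ref{lem:balance} gives $b_a(t)^2\ge B^2$, where $B^2=2\beta_T/(qT)$.
Note that
\[
\tfrac12\,\kappa\varphi(T/q)\,B^2\sim\frac{\kappa c}{q^2}\log\log T .
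\]
By Lemma~\ref{lem:upper} and $I_a(x)\ge2x^2$, this event has probability at
most $m^{1-(1-\eps)^3\kappa c/q^2+o(1)}$, uniformly over instances. For small
$\eps$ these bounds are summable. Their sum over all $a$ and all
$m\ge\log_qk$ tends to $0$.

Let $\kappa<2/c$. Let arm $1$ be a fair coin, let arm $2$ pay $1/2$, and let
any further arms pay $0$. By Theorem~\ref{thm:runs}(b),
$\limsup R_1(T)/\varphi(T)=2/c$, so the monitor stops almost surely. For a
constant arm to be returned in round $t\ge k$, it needs a run of length at
least $\kappa\varphi(t)$. Its squared bonus is at least $\beta_t/t$, and
$\varphi(t)\beta_t/t\to\infty$. For large $k$, Lemma~\ref{lem:upper} excludes
this on regular tables. So the monitor returns the coin with probability
tending to one.

The coin is still optimal, so we perturb the instance. For given $k$, choose a
finite horizon after which the monitor stops with probability less than $1/k$.
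The probability of returning arm $1$ within this horizon is continuous in the
bias of the coin. Lowering the bias slightly makes arm $1$ suboptimal and
changes this probability by less than $1/k$.
\end{proof}

\subsection{The Cost of Soundness}

A window that covers so much of the history is hard to fill, even for the best
arm, because UCB never stops exploring. No choice of window avoids this
problem.

\begin{theorem}\label{thm:slow}
Let $K=2$, and let $w$ be any window whose run monitor has worst-case error
less than $1/2$. Then $\liminf w(t)/\varphi(t)\ge1/c$. For all sufficiently
small $\Delta>0$, the monitor does not stop within $e^{1/\Delta^2}$ rounds on
the instance whose arms $1$ and $2$ pay the constants $1/2+\Delta$ and $1/2$.
\end{theorem}

\begin{proof}
Suppose that $\liminf w(t)/\varphi(t)<1/c$. On two fair coins,
Theorem~\ref{thm:runs}(b) shows that almost surely $R_1(T)\ge w(T)$ for some
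$T$. As $w$ is nondecreasing, the monitor stops. One of the coins is returned
with probability at least $1/2$. Lowering its bias, as in the previous proof,
shows that the worst-case error is at least $1/2$. This proves the first claim.
We also have $w\ge2$, since otherwise the monitor would always return arm $1$
in the first round.

On the constant instance the bandit is deterministic. If the monitor stops, say
in round $t+1$, it must therefore return arm $1$. Let $s+1$ be the last earlier
round in which arm $2$ was pulled, so that $t-s\ge w(t+1)\ge2$. As $\Delta\to0$
the arms alternate for longer and longer, so $s\to\infty$.

Put $F(r)=\beta_r/(\Delta+b_1(r))^2$. Comparing indices gives $N_2(s)\le F(s)$
and $F(t)\le N_2(t)=N_2(s)+1$. Hence $F(t)-F(s)\le1$. For large $s$,
\[
\frac{\beta_t}{\beta_s}\le1+\frac{t-s}{s\log s}\le1+\frac{t-s-1}{s}
\le\frac{N_1(t)}{N_1(s)},
\]
so $b_1(t)\le b_1(s)$. It follows that
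\[
(\Delta+b_1(t))^2\ge\beta_t-\beta_s\ge\frac{c(t-s)}t
\ge(1-o(1))\frac{\log\log t}{\log t}.
\]
Lemma~\ref{lem:balance} gives $b_1(t)^2=O(\log t/t)$. So $\Delta^2>1/\log t$
for small $\Delta$.
\end{proof}

The fault lies with runs, and not with the restriction to monitors that see
only values. Following the stopping rule of lil'UCB \cite{lil}, a monitor can
stop at the first $t\ge k$ at which some arm has received $2t/3$ of the pulls,
and return that arm. For large $k$, Lemma~\ref{lem:balance} shows that on a
regular table this arm is optimal. The worst-case error therefore tends to $0$.
If the optimal arm is unique, the same lemma bounds the number of other pulls
by $2c\log t\sum_{a\ne*}\Delta_a^{-2}$, and the monitor has stopped once this
is at most $t/3$. On the instance of Theorem~\ref{thm:slow} it needs
$O(k+\Delta^{-2}\log\Delta^{-1})$ rounds.

\section{Related Work}
\label{sec:related}

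The bandit adaptive and the monitor combinators are due to Bauer et al.\
\cite{ABP}. They prove convergence for recursive programs whose adaptive tries
every action a prescribed number of times. They present the repetition test as
a simple criterion and claim no guarantee for it.

The work closest to ours is Boone's study of the sliding regret \cite{Boone}.
For two Bernoulli arms with different means, he proves that UCB and other index
policies have arbitrarily long suboptimal runs, while Thompson sampling
eventually makes only isolated mistakes. He also bounds the expected length of
an exploration episode from below by comparison with a random walk whose drift
is half the gap. The role of the slope $\Delta_a/2$ is thus already present in
his work. For UCB, Theorem~\ref{thm:runs}(a) sharpens unboundedness to an exact
growth rate, for any number of arms and general bounded rewards. Our other
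results concern zero or vanishing gaps, which his analysis does not cover.

A larger literature describes pull counts. Cowan and Katehakis \cite{CK} and
Fan and Glynn \cite{FG} prove strong laws for the counts of suboptimal arms.
Kalvit and Zeevi \cite{KZ} show that UCB divides its pulls evenly among tied
arms, and they treat small gaps. Han, Khamaru and Zhang \cite{HKZ} describe the
counts by a fixed-point equation. Lemma~\ref{lem:balance} is a version of these
results. Theorem~\ref{thm:runs}(b) shows that the even division can fail
completely on intervals of length $T^{1-o(1)}$.

The longest stretch of a random walk with a prescribed slope is the subject of
the Erd\H{o}s--R\'enyi law \cite{ER}. Cs\"org\H{o} and R\'ev\'esz \cite{CR}
treat long increments of Brownian motion, and Book and Shore \cite{BS} show
that the lower and upper limits separate when the increments are long enough.
Our block arguments follow this tradition, and the factor two in
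Theorem~\ref{thm:runs}(b) has the same origin. What we add is the reduction
from the runs of UCB to such increments, uniformly in the gaps and in the
presence of interruptions.

Finally, best-arm identification designs the sampling and stopping rules
together and achieves optimal sample complexity \cite{lil,GK}. We do not
propose a competitor to these algorithms. In ABP the two rules are written
separately and composed afterwards, and we have analyzed the result of one such
composition.

\section{Conclusions and Future Work}
\label{sec:concl}

We have determined how long UCB repeats an arm that it has not settled on, and
from this, what a repetition monitor certifies. A fixed window gives an
approximate guarantee for two arms or under a deadline. An exact guarantee
needs an almost linear window, and then the monitor can take exponential time.
A library that wants to detect the convergence of a UCB bandit should count how
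often a value has occurred instead.

Our constants are asymptotic and involve iterated logarithms, so they should
not be read as numerical predictions for short windows. It would be useful to
have second-order terms and a limit distribution for the stopping time. The same
questions can also be asked for randomized bandits, and for the contextual and
nested adaptives of \cite{ABP}.

\end{document}
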